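\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{clm}{Claim}
\newtheorem{observation}[theorem]{Observation}
\numberwithin{equation}{section}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{\bf Iterative Pricing with Negative Externalities:\\
A 1.77-Approximation and Hardness below $1+\ln 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller posts a sequence of public prices for an indivisible product in a known
social network. A consumer's value is her intrinsic value plus the total weight
of her links to neighbors who do not yet own the product, and she buys at the
first price that does not exceed this value. Cao, Chen, Hu and Wang proved that
maximizing the revenue is NP-hard and gave a 2-approximation algorithm. They
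asked for narrower bounds on the approximability of the problem.

We improve both bounds. It is NP-hard to approximate the optimal revenue within
any constant below $1+\ln2\approx1.693$, even in unweighted networks with zero
intrinsic values, and within any constant below $7/6$ if the network is moreover
a tree. On the other side, for every fixed $\epsilon>0$ we give a deterministic
polynomial-time algorithm with ratio $7/2-\sqrt3+\epsilon\approx1.768+\epsilon$
for general weighted networks with nonnegative rational intrinsic values.
\end{abstract}

\section{Introduction}

Some products are valued because other people do not have them. Each sale of such
a product makes it less attractive to the buyer's friends. A seller who lowers
her price slowly collects almost the full value of each buyer, but the early
sales erode the values of the remaining consumers. A seller who lowers it quickly
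can sell to two friends at once, before either value has fallen, but gives a
discount to those who would have paid more. This paper studies how well an
efficient algorithm can balance the two effects.

\paragraph{Pricing with negative externalities.}
We work in the model of Cao, Chen, Hu and Wang \cite{cchw}; see \cite{cchwj} for
the journal version. The network, its link weights and the intrinsic values are
known, all consumers see the same price, and consumers are impatient. Cao et al.\
proved that finding an optimal pricing sequence is NP-hard, even for unweighted
trees with zero intrinsic values. They also proved that the greedy rule, which
always posts the highest current value, is a 2-approximation. These results leave
open both whether the ratio 2 can be beaten and whether an approximation scheme
exists. Narrowing this gap is the problem proposed in their conclusion.

\paragraph{Contributions.}
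We show that, unless P${}={}$NP, the infimum of the ratios attainable in
polynomial time lies between $1.693$ and $1.768$. The lower bound is as follows.
\begin{itemize}
\item Approximation within any constant below $1+\ln2$ is NP-hard, even for
unweighted networks with zero intrinsic values (Theorem~\ref{th:hard}). For
unweighted trees with zero intrinsic values, approximation within any constant
below $7/6$ is NP-hard (Theorem~\ref{th:tree}).
\end{itemize}
The reduction uses a small gadget that decides how one tie is broken. The rest of
the network passes this decision down through many price levels and turns it
into a large difference in revenue. The upper bound is as follows.
\begin{itemize}
\item For general weights and nonnegative rational intrinsic values, the better
of the greedy sequence and the best sequence on a geometric price grid is a
$(1+\epsilon)^2(7/2-\sqrt3)$-approximation (Theorem~\ref{th:apx}). With $n$
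consumers, the algorithm examines $(n/\epsilon)^{O(1/\epsilon)}$ sequences.
\end{itemize}
Simply rounding an optimal sequence to the grid does not prove this, because a
tiny change of one price can alter all later purchases. We analyze instead a
random sequence whose distribution depends on the optimal one.

The two bounds do not meet, and we do not determine the exact threshold. They do
meet in the limit for a restricted benchmark.
\begin{itemize}
\item Suppose the benchmark counts only revenue earned at prices that differ
pairwise by a factor of at least $\lambda$. Unless P${}={}$NP, the infimum of the
polynomial-time ratios is then $1+\ln2+O(1/\lambda)$ (Theorem~\ref{th:sep}).
\end{itemize}

\paragraph{Related work.}
The closest work is \cite{cchw,cchwj}, and we know of no later improvement of its
hardness result or its general approximation ratio. We borrow two things from it.
One is the greedy algorithm with its revenue guarantee. The other is the device
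of encoding a binary choice by a price in a narrow window, which makes certain
nodes buy just ahead of their neighbor.

For positive externalities, Hartline, Mirrokni and Sundararajan \cite{hms}
studied marketing with individual prices, and Akhlaghpour et al.\ \cite{akh}
studied iterative public prices. For negative externalities, Bhattacharya et al.\
\cite{bkmx} considered strategic buyers and the revenue of their equilibria.
Amanatidis et al.\ \cite{afms} gave approximation and hardness results for a model
in which neighbors must be offered similar prices. These models differ from the
one treated here. Geometric price grids and equal-revenue distributions, both of
which we use, are standard tools in pricing and auction design; see, e.g.,
\cite{bbm,ghksw}.

\bigskip
Section~\ref{sec:model} fixes the notation. Section~\ref{sec:gen} proves the
hardness result (Section~\ref{sec:hard}) and the approximation guarantee
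(Section~\ref{sec:apx}). Section~\ref{sec:sep} treats well separated prices, and
Section~\ref{sec:end} lists open questions. The proof for trees is in the
appendix.

\section{The model}\label{sec:model}

An instance of PNC (\emph{Pricing with Negative externalities and Complete
information} \cite{cchw}) is an undirected network $G=(V,E)$ without loops on $n$
consumers. Each link $uv$ has a positive integer weight $w_{uv}$, and $w_{uv}=0$
for $uv\notin E$. Each consumer $v$ has a rational intrinsic value $\nu(v)\ge0$.
Write $w_v(S)=\sum_{u\in S}w_{uv}$. A consumer is \emph{present} if she has not yet
bought, and $Q$ denotes the set of present consumers. Initially $Q=V$.
\begin{itemize}
\item \emph{Values.} The current value of $v\in Q$ is $\nu(v)+w_v(Q)$.
\item \emph{Rounds.} In each round the seller posts one price. All present
consumers whose value at the start of the round is at least this price buy
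simultaneously and pay it.
\end{itemize}
The maximum total payment over all pricing sequences is denoted by $\opt$. The
network is \emph{unweighted} if all links have weight 1. We write
$d(v)=\nu(v)+w_v(V)$ for the initial value of $v$, and $\Delta=\max_v d(v)$.

Values never increase. Hence $v$ never buys at a price above $d(v)$, and nobody
buys at a price that is at least as high as an earlier price. Deleting a price at
which nobody buys changes nothing.

\section{General iterative pricing}\label{sec:gen}

\subsection{$(1+\ln2-\epsilon)$-hardness}\label{sec:hard}

In this subsection and in the appendix, networks are unweighted and intrinsic
values are zero. The value of a node is then its number of present neighbors.
Rounding prices up to integers preserves all purchases. We therefore consider
only strictly decreasing sequences of positive integers, and we may assume that
the last price is 1. To \emph{pad} a node is to attach new leaves to it until it
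has a prescribed degree.

We reduce from the NP-complete Vertex Cover problem \cite{karp}. An instance $I$
consists of a graph with vertices $1,\dots,r$ and $m$ edges, and an integer $k$
with $1\le k<r$. It is a yes-instance if at most $k$ vertices cover all edges. Put
$\ell=r+m$, let $T\ge7\ell^4$ be an integer, and set
\[
C=3T,\qquad K_i=C+4\ell+2i\quad(1\le i\le r).
\]
The \emph{switch} of $I$ has the following \emph{core nodes}.
\begin{itemize}
\item Two \emph{terminals} $a$ and $h$, of degrees $C$ and $C-k-1+4\ell$,
respectively.
\item $3\ell$ \emph{clocks} of degree $C+4\ell$, each adjacent to $h$.
\item For each edge of $I$, an \emph{edge node} of degree $C+2\ell$, adjacent
to $h$.
\item For each vertex $i$, several \emph{$i$-sensors} of degree $K_i$. One of them
is attached to $h$. For each edge containing $i$, another $\ell$ of them are
attached to its edge node.
\item For each $i$-sensor, $K_i-C+1$ \emph{guards} of degree $K_i+1$, attached to
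that sensor.
\end{itemize}
We give $a$ and $h$ a common neighbor of degree 2. Each terminal may also have up
to $T$ links to nodes outside the switch, and no other link leaves the switch.
Finally, every core node is padded to its stated degree. The switch is a tree with
$O(\ell^3)$ core nodes, each of degree at most $4T$. Its nodes therefore pay
$O(\ell^3T)$ in total under any sequence.

\begin{lemma}\label{lem:switch}
Suppose that all nodes outside the switch have degree at most $2T$.
\begin{itemize}
\item[(i)] If $I$ is a yes-instance, there is a sequence of prices, all at least
$3T$, after which $a$ has bought while $h$ and all outside nodes are present.
\item[(ii)] If $I$ is a no-instance, then $h$ buys no later than $a$ under every
sequence.
\end{itemize}
\end{lemma}

\begin{proof}
Let $t$ be the first round with price at most $C$. Before round $t$, only core
nodes other than $a$ can buy. Thus $a$ buys in round $t$. Node $h$ has $4\ell$ core
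neighbors. Up to the start of round $t$, its value is $C-k-1$ plus the number of
these that are present.

Let $X$ be the set of $i$ for which the price $K_i+1$ is posted. At the start of
the first round with price at most $K_i+1$, all $i$-sensors and their guards still
have their initial values. If $i\notin X$, all $i$-sensors buy in that round. If
$i\in X$, their guards buy and they do not. Their values then fall to $C-1$, so
they are still present at the start of round $t$.

(i) Take a cover $X$ with $|X|\le k$. Post the prices $K_i+1$, $i\in X$, in
decreasing order, followed by $C+4\ell$, $C+\ell$ and $C$. After the price
$C+4\ell$, the clocks have bought and exactly the $i$-sensors with $i\in X$ remain.
Every edge node now has value at least $C+\ell$, while $h$ has value at most
$C-1+m<C+\ell$. So the price $C+\ell$ sells to all edge nodes but not to $h$. The
value of $h$ falls to at most $C-1$, and the price $C$ sells to $a$ but not to $h$.

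(ii) Suppose that $h$ is present after round $t$. Then at most $k$ of its core
neighbors are present at the start of round $t$. These include one sensor for
each $i\in X$.

They also include the node of each edge with no end in $X$. Indeed, suppose such a
node buys in a round $s<t$. The price lies in $(C,C+2\ell]$, so one of its sensors
is present at the start of round $s$. This is an $i$-sensor with $i\notin X$, so
all earlier prices exceed $K_i+1>C+4\ell$. Hence all clocks are present, and $h$
has value at least $C-k-1+3\ell\ge C+2\ell$. Then $h$ buys in round $s$, a
contradiction.

Adding to $X$ one end of each uncovered edge thus gives a cover of size at most
$k$, so $I$ is a yes-instance.
\end{proof}

\begin{theorem}\label{th:hard}
For every constant $\rho$ with $1\le\rho<1+\ln2$, it is NP-hard to approximate PNC
within ratio $\rho$, even for unweighted networks with zero intrinsic values.
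\end{theorem}

\begin{proof}
Fix an integer $N\ge4$ and put
\[
x_i=\frac N{N+i}\quad(0\le i\le N),\qquad
\bar x=\frac1N\sum_{i=1}^Nx_i=\sum_{i=1}^N\frac1{N+i}.
\]
Then $1/2\le\bar x\le\ln2$, and $\bar x\to\ln2$ as $N\to\infty$. Given $I$, let
$T=N^N(2N)!\,\ell^4$, and for $0\le j\le N$ let
\[
d_j=T/N^j,\qquad n_j=TN^j,\qquad D_j=d_j+4N.
\]
Note that $n_jd_j=T^2$. Asymptotic notation refers to $\ell\to\infty$ with $N$
fixed.

The network consists of the switch and of \emph{levels} $0,\dots,N$. Level $j$ has a
set $A_j$ of $\bar xn_j$ \emph{partners} and a set $H_j$ of $(1-\bar x)n_j$
\emph{hubs}. If $j\ge1$, it also has $n_j$ \emph{clients}, divided into equal
groups numbered $1,\dots,N$. Put $A_{-1}=\{a\}$ and $H_{-1}=\{h\}$. The links are as
follows.
\begin{itemize}
\item A client in group $i$ of level $j$ has $x_id_j$ neighbors in $A_j$ and
$(1-x_i)d_j$ neighbors in $H_{j-1}$. Within each of these two sets, the neighbors
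are assigned in cyclic order, one client after another.
\item For $j\ge0$, each node of $A_j$ receives one \emph{control link} to
$H_{j-1}$, and each node of $H_j$ receives one to $A_{j-1}$. These are also
assigned in cyclic order.
\item Every node of level $j$ is padded to degree $D_j$. The new leaves belong to
no level.
\end{itemize}
All these numbers are integers by the choice of $T$. For $j\ge1$, the sets $A_j$
and $H_{j-1}$ have more than $T/4\ge d_j$ nodes, so no parallel links arise.
Counting links shows that each node of $A_j$ has exactly $d_j$ client neighbors,
and each node of $H_{j-1}$ has exactly $d_{j-1}$. A partner or hub has at most
$1+\lceil N\bar x/(1-\bar x)\rceil\le4N$ control links, so the padding is possible.
Each terminal has at most $T$ outside links, and $D_0\le2T$, so
Lemma~\ref{lem:switch} applies. The construction takes polynomial time.

Among the partners and hubs, only those in $A_0$ and $H_N$ lack client neighbors.
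Hence there are $T^2+O(T)$ leaves outside the switch.

The idea is that clients keep their full value only if the hubs of the preceding
level have not bought. The control links let the seller sell to $A_j$ without
selling to $H_j$ only if she did the same at level $j-1$.

\begin{clm}\label{c:yes}
If $I$ is a yes-instance, some sequence earns at least $N(1+\bar x)T^2$ at the
prices $D_1,\dots,D_N$.
\end{clm}

Post the sequence of Lemma~\ref{lem:switch}(i), followed by $D_0,\dots,D_N$.
Inductively, when $D_j$ is posted, $A_{j-1}$ has bought, while $H_{j-1}$, all
leaves and all nodes of levels at least $j$ are present. The partners and clients
of level $j$ have value $D_j$ and buy. The hubs of level $j$ have value $D_j-1$ and
do not. This continues the induction, and each level $j\ge1$ pays
$(1+\bar x)n_jD_j\ge(1+\bar x)T^2$.\hfill$\blacksquare$

\medskip
Now let $I$ be a no-instance and fix any sequence. For $j\ge0$, let $s_j$ be the
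first round with price at most $D_j$, and let $t_j$ be the first round with price
at most $D_j-1$. Let $t_{-1}$ be the round in which $a$ buys. Then
$t_{j-1}\le s_j\le t_j$. No leaf and no node of level at least $j$ buys before
round $s_j$.

\begin{clm}\label{c:order}
For $-1\le j\le N$, each of the sets $A_j$ and $H_j$ buys in a single round, no
later than $t_j$. Moreover, $H_j$ buys no later than $A_j$, and no client of level
$j$ buys before $A_j$.
\end{clm}

For $j=-1$ this is Lemma~\ref{lem:switch}(ii). Assume it for $j-1$. Let
$\theta_{j-1}\in\{0,\frac12,1\}$ be half the number of sets among $A_{j-1}$ and
$H_{j-1}$ that buy in round $s_j$.

If $\theta_{j-1}=1$, all nodes of level $j$ have value $D_j$ in round $s_j$, and
they all buy.

Otherwise $H_{j-1}$ has bought before round $s_j$. At the start of that round, the
partners of level $j$ have value $D_j-1$, and the clients of group $i$ have value
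\begin{equation}\label{eq:client}
x_id_j+4N\le D_j-1.
\end{equation}
The hubs have value $D_j-1$ if $\theta_{j-1}=0$, and $D_j$ if
$\theta_{j-1}=\frac12$. If $s_j<t_j$, then the price in round $s_j$ is $D_j$, we
have $t_j=s_j+1$, and no neighbor of a partner or client of level $j$ buys in round
$s_j$. So the partners and clients still have the stated values in round $t_j$.
The partners buy in round $t_j$, and no client buys earlier. The hubs buy in round
$s_j$ if $\theta_{j-1}=\frac12$. If $\theta_{j-1}=0$, they too keep their value and
buy in round $t_j$.\hfill$\blacksquare$

\medskip
Put $\theta_N=0$, and let $R_j$ be the total payment of level $j$.

\begin{clm}\label{c:no}
$R_j\le(1+\theta_{j-1}-\theta_j+2/N)T^2+O(T)$ for $0\le j\le N$.
\end{clm}

We first show that $R_j\le(1+\theta_{j-1})T^2+O(T)$. If $j=0$ or $\theta_{j-1}=1$,
this follows by summing degrees. In the other cases, let $i\ge0$ be the number of
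client groups that buy in round $t_j$. By \eqref{eq:client}, the price in that
round is at most $x_id_j+4N$. So level $j$ pays at most
\[
(x_id_j+4N)(1+i/N)\,n_j=T^2+O(T)
\]
in that round. Afterwards each remaining client has value at most $4N$, which
accounts for another $O(T)$. The only other payments are those of the hubs when
$\theta_{j-1}=\frac12$, and they total at most $|H_j|D_j\le T^2/2+O(T)$. This
proves the bound, and with it the claim when $\theta_j=0$.

If $\theta_j>0$, then $A_j$ buys in round $s_{j+1}$. By Claim~\ref{c:order}, each
partner and client of level $j$ pays at most $D_{j+1}$. If $\theta_j=1$, so does
each hub. If $\theta_j=\frac12$, the hubs pay at most $T^2/2+O(T)$ in total. Since
$2n_jD_{j+1}=2T^2/N+O(T)$, both cases give
$R_j\le(1-\theta_j+2/N)T^2+O(T)$.\hfill$\blacksquare$

\medskip
Summing Claim~\ref{c:no} over $j$, the levels pay at most $(N+4+2/N)T^2+O(T)$. The
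leaves outside the switch pay at most $T^2+O(T)$, and the switch pays
$O(\ell^3T)=o(T^2)$. Thus $\opt\le(N+6)T^2$ for all sufficiently large
no-instances. By Claim~\ref{c:yes}, any approximation ratio below
$N(1+\bar x)/(N+6)$ would decide Vertex Cover. This quantity tends to $1+\ln2$, so
it exceeds $\rho$ for a suitable constant $N$.
\end{proof}

Because the switch is a tree, it also yields a gap for the class on which
\cite{cchw} proved exact optimization hard. The proof is in the appendix.

\begin{theorem}\label{th:tree}
For every constant $\rho$ with $1\le\rho<7/6$, it is NP-hard to approximate PNC
within ratio $\rho$ on unweighted trees with zero intrinsic values.
\end{theorem}

\subsection{$1.77$-approximation}\label{sec:apx}

We return to general weights and intrinsic values. Consumers with $d(v)=0$ play no
role and are deleted.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
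\textbf{Algorithm 1: Greedy or grid pricing}

\textbf{Input:} A PNC instance and a rational $\epsilon\in(0,1)$.
\begin{enumerate}
\item Compute the greedy sequence: while some consumer is present, post the
largest current value.
\item Let $\Gamma=\{\Delta(1+\epsilon)^{-i}:i\in\mathbb Z\}$. For every subset of
$\Gamma\cap[\epsilon\Delta/n,\Delta]$, compute the revenue obtained by posting it
in decreasing order.
\item Output the best sequence found in Steps 1 and 2.
\end{enumerate}
\end{minipage}}
\end{center}

Let $\alg$ be the revenue of the output. Under the greedy sequence every consumer
pays her current value. So all intrinsic values are collected, and the weight of
each link is collected from an endpoint that buys first. This is the guarantee of
\cite{cchw}, and it gives
\begin{equation}\label{eq:greedy}
\alg\ge\sum_{v\in V}\nu(v)+\sum_{uv\in E}w_{uv}\ge\frac12\sum_{v\in V}d(v).
\end{equation}
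The first greedy price also shows that $\alg\ge\Delta$.

\begin{observation}\label{ob:grid}
Every finite or infinite sequence of prices from $\Gamma$ earns at most
$(1+\epsilon)\alg$.
\end{observation}

Indeed, delete the prices at which nobody buys. The remaining prices decrease and
are at most $\Delta$. Those that are at least $\epsilon\Delta/n$ form a candidate
in Step 2, and the others earn at most $\epsilon\Delta$.

The analysis uses the following constants and polynomial:
\[
L=3-\sqrt3,\qquad \varphi(x)=\frac{x^2}2-\frac{x^3}6+\frac{x^4}{48},\qquad
\beta=1-\varphi(L)=\sqrt3-\frac54 .
\]
Thus $L\approx1.268$, $\beta\approx0.482$ and $L^2/2+2\beta=7/2-\sqrt3$.

\begin{lemma}\label{lem:calc}
If $m,s\ge0$ and $m+s\le L$, then
$\int_0^m(m+s-b)e^{-b}\,db+(1-m)\varphi(s)\ge\varphi(m+s)$.
\end{lemma}

\begin{proof}
Use $e^{-b}\ge1-b+b^2/2-b^3/6$ and expand. The left side minus the right side is
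at least $m(P_1-P_2)/48$, where
\[
P_1=m^3+4m^2s-6ms^2+4s^3,\qquad P_2=\tfrac25m^4+2m^3s+s^4.
\]
Since $m+s\le3/2$,
\[
(m+s)(P_1-P_2)\ge(m+s)P_1-\tfrac32P_2
=\tfrac25m^4+2s(m-s)^2(m+s)+\tfrac12s^4\ge0.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:apx}
Algorithm 1 is a $(1+\epsilon)^2(7/2-\sqrt3)$-approximation for PNC. Its running
time is $(n/\epsilon)^{O(1/\epsilon)}$ times a polynomial in the input size. In
particular, $\epsilon=1/2000$ gives a polynomial-time $1.77$-approximation.
\end{theorem}

\begin{proof}
Step 2 uses $O(1+\epsilon^{-1}\log(n/\epsilon))$ grid points, which gives the
running time. For the ratio, we construct a random sequence of grid prices from an
optimal sequence. By Observation~\ref{ob:grid}, the algorithm need not be able to
sample it.

\medskip\noindent\emph{The optimal sequence.}
Let $\Delta\ge p_1>\dots>p_\tau>0$ be optimal. Extend it by $p_0=2\Delta$ and by
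$p_{t+1}=p_t/2$ for $t\ge\tau$. Nobody buys at $p_0$, and by optimality nobody buys
after $p_\tau$. Let $p(v)$ be the payment of $v$, with $p(v)=0$ if she never buys.
Then $\opt=\sum_vp(v)$, and
\begin{align}
\nu(v)+w_v(\{u:p(u)\le p(v)\})&\ge p(v)&&\text{for all }v,\label{eq:buy}\\
w_u(\{v:p(v)<p_t\})&<p_t&&\text{whenever }p(u)<p_t.\label{eq:wait}
\end{align}
Inequality \eqref{eq:buy} says that $v$ can afford her payment. Inequality
\eqref{eq:wait} holds because $u$ declines the price $p_t$.

\medskip\noindent\emph{A price curve.}
Put $m_t=1-p_{t+1}/p_t\in(0,1)$, $y_0=0$ and $y_{t+1}=y_t+m_t$. Note that
$y_t\to\infty$. On the \emph{piece} $[y_t,y_{t+1})$ define
\[
F(y)=p_t,\qquad f(y)=p_te^{-(y-y_t)}.
\]
Since $e^{-m_t}>1-m_t$, the function $f$ is strictly decreasing on $[0,\infty)$.
It is right-continuous, tends to 0, and satisfies $f'=-f$ on each piece. Also
$\int_{y_t}^{y_s}F=p_t-p_s$ for $s\ge t$, so $F$ and $f$ are integrable. Define
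\[
\Pi(y)=\int_0^L(L-b)f(y+b)\,db,\qquad f(\infty)=\Pi(\infty)=0.
\]
The function $\Pi$ is Lipschitz, and $\Pi'(y)=-Lf(y)+\int_y^{y+L}f$ almost
everywhere.

\begin{clm}\label{c:curve}
For all $t\ge0$ we have $\Pi(y_t)\ge(1-\beta)p_t$. More generally, if
$y\in[y_t,y_{t+1}]$ and $m=y_{t+1}-y$, then
\begin{equation}\label{eq:curve}
\Pi(y)\ge p_{t+1}+(m-\beta)f(y).
\end{equation}
\end{clm}

We first show that
\begin{equation}\label{eq:ind}
\int_0^B(B-b)f(y_t+b)\,db\ge\varphi(B)p_t\qquad(t\ge0,\ 0\le B\le L),
\end{equation}
by induction on the number of points $y_s$ in $(y_t,y_t+B)$. If $B\le m_t$, apply
Lemma~\ref{lem:calc} with $m=B$ and $s=0$. Otherwise split the integral at
$b=m_t$. By induction the second part is at least $(1-m_t)p_t\varphi(B-m_t)$, and
the lemma applies with $m=m_t$ and $s=B-m_t$.

Taking $B=L$ proves the first assertion, and also \eqref{eq:curve} for
$y=y_{t+1}$. Now let $y=y_t+b_0<y_{t+1}$. Then
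\[
p_{t+1}=(1-m-b_0)p_t\le(1-m)(1-b_0)p_t\le(1-m)f(y).
\]
Using \eqref{eq:ind} at $y_{t+1}$, the bound $\varphi(L-m)\le L^2/2<1$, and
Lemma~\ref{lem:calc}, we get
\begin{align*}
\Pi(y)-p_{t+1}
&\ge f(y)\int_0^m(L-b)e^{-b}\,db-p_{t+1}\bigl(1-\varphi(L-m)\bigr)\\
&\ge f(y)\Bigl[\int_0^m(L-b)e^{-b}\,db+(1-m)\varphi(L-m)-(1-m)\Bigr]\\
&\ge f(y)\bigl(\varphi(L)-1+m\bigr).
\end{align*}
This is \eqref{eq:curve}.\hfill$\blacksquare$

\medskip\noindent\emph{The random sequence.}
Let $Y_0$ have density $2(L-b)/L^2$ on $[0,L]$. Let the increments $Y_{k+1}-Y_k$ be
uniform on $[0,L]$, independent of each other and of $Y_0$. This is a stationary
renewal process, so it has the following standard properties
\cite[Chapter XI]{feller}.
\begin{itemize}
\item[(R1)] $\E\sum_{k\ge0}\psi(Y_k)=\frac2L\int_0^\infty\psi$ for every measurable
$\psi\ge0$.
\item[(R2)] For each $y\ge0$, the distance from $y$ to the first $Y_k\ge y$ is
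distributed as $Y_0$. Hence the expected value of $f$ at that point is
$2\Pi(y)/L^2$.
\end{itemize}
In round $k=0,1,\dots$, post $f(Y_k)$ rounded down to $\Gamma$. Let $R$ be the
resulting revenue. By (R1) and the integrability of $F$, all series below converge
absolutely in expectation.

For a consumer $u$, put $\bar y_u=y_t$ if $p(u)=p_t$, and $\bar y_u=\infty$ if
$p(u)=0$. Let $\kappa_u$ be the first $k$ with $Y_k\ge\bar y_u$, and let $\sigma_u$
be the round in which $u$ buys. Either may be infinite. Define
\[
z_u=\min\{y\ge0:f(y)\le(1+\epsilon)d(u)\},\qquad
c_u(y)=\min\{F(y),f(z_u)\}\quad(y\ge z_u).
\]
Then $z_u\le\bar y_u$, and $u$ cannot buy in a round with $Y_k<z_u$. Moreover,
\begin{equation}\label{eq:cap}
\min\{F(y),d(u)\}\le c_u(y)\qquad(y\ge z_u).
\end{equation}
Indeed, if $z_u$ is interior to a piece, then $f(z_u)=(1+\epsilon)d(u)$. If $z_u$
is the left end of a piece, then $c_u=F$.

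We credit $u$ with the unrounded price of round $\min\{\sigma_u,\kappa_u\}$. If she
buys before round $\kappa_u$, we charge her for the harm to her neighbors. Her
expected balance is
\[
X_u=\E\Bigl[f(Y_{\min\{\sigma_u,\kappa_u\}})
-\frac1L\sum_{\sigma_u\le k<\kappa_u}c_u(Y_k)\Bigr],
\qquad\text{where }Y_\infty=\infty.
\]

\begin{clm}\label{c:charge}
$(1+\epsilon)\E R\ge\sum_uX_u$.
\end{clm}

If $\sigma_v\le\kappa_v$, the credit of $v$ is at most $1+\epsilon$ times her
payment. So it suffices to show that the expected charges cover the expected
credits of the consumers with $\kappa_v<\sigma_v$. Such a consumer has
$\kappa_v\ge1$, because her initial value is at least $p(v)$.

Let $h_k(v)=w_v(\{u:p(u)\le p(v),\ \sigma_u\le k\})$. If $\kappa_v=k+1<\sigma_v$,
then $v$ declines in round $k+1$, and \eqref{eq:buy} gives
\[
p(v)-h_k(v)<f(Y_{k+1})\le p(v).
\]
Condition on $Y_0,\dots,Y_k$ with $Y_k<\bar y_v$. This fixes $h_k(v)$, and
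$Y_{k+1}$ has density at most $1/L$. The expected credit on the event
$\kappa_v=k+1<\sigma_v$ is therefore at most
\[
\frac1L\int_0^\infty f(y)\,\mathbf 1\bigl[p(v)-h_k(v)<f(y)\le p(v)\bigr]\,dy
\le\frac{h_k(v)}L.
\]
Here we substituted $q=f(y)$ on each piece, using that $f'=-f$ and that $f$ is
injective.

Let $Y_k\in[y_t,y_{t+1})$. Then $k<\kappa_v$ is equivalent to $p(v)<p_t$.
Exchanging the order of summation and using \eqref{eq:wait} and \eqref{eq:cap},
\[
\sum_{v:\,k<\kappa_v}h_k(v)
\le\sum_{u:\,\sigma_u\le k<\kappa_u}w_u(\{v:p(v)<p_t\})
\le\sum_{u:\,\sigma_u\le k<\kappa_u}c_u(Y_k).
\]
Summing over $k$ and taking expectations proves the claim.\hfill$\blacksquare$

\begin{clm}\label{c:balance}
$\frac{L^2}2X_u\ge p(u)-\beta(1+\epsilon)d(u)$ for every consumer $u$.
\end{clm}

We omit the subscript $u$. Since $f(z)\le(1+\epsilon)d(u)$, it suffices to prove
the lower bound $p(u)-\beta f(z)$. We have
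\[
f(Y_{\min\{\sigma,\kappa\}})
=f(Y_\kappa)+\sum_{\sigma\le k<\kappa}\bigl(f(Y_k)-f(Y_{k+1})\bigr).
\]
The event $\sigma\le k<\kappa$ is determined by $Y_0,\dots,Y_k$. Taking conditional
expectations gives
\[
X=\E f(Y_\kappa)-\frac1L\,\E\sum_{\sigma\le k<\kappa}g(Y_k),
\qquad\text{where}\quad g(y)=c(y)-Lf(y)+\int_y^{y+L}f.
\]
The same event implies $z\le Y_k<\bar y$. Hence (R1) and (R2) yield
\begin{equation}\label{eq:plus}
\frac{L^2}2X\ge\Pi(\bar y)-\int_z^{\bar y}\max\{g,0\}.
\end{equation}
If $z=\bar y$, then $f(z)=p(u)$ and Claim~\ref{c:curve} finishes the proof.
Otherwise let $z\in[y_t,y_{t+1})$, so that $\bar y\ge y_{t+1}$.

On $[z,y_{t+1})$ we have $c=f(z)$, and on each later piece we have $c=F$. On each of
these intervals $g$ is absolutely continuous and increasing, because its
derivative is $(L-1)f(y)+f(y+L)>0$ almost everywhere. For $s>t$,
Claim~\ref{c:curve} gives
\[
g(y_s)\ge(1-L)p_s+\frac{\Pi(y_s)}L\ge\Bigl(1-L+\frac{1-\beta}L\Bigr)p_s>0.
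\]
So there is a point $z'\in[z,y_{t+1}]$ with $g<0$ on $[z,z')$ and $g\ge0$ on
$[z',\infty)$. Put $m=y_{t+1}-z'$. We have $g=c+\Pi'$ almost everywhere, and
$\int_{z'}^{\bar y}c=mf(z)+p_{t+1}-p(u)$. Thus \eqref{eq:plus} and
\eqref{eq:curve} give
\begin{align*}
\frac{L^2}2X&\ge p(u)+\Pi(z')-p_{t+1}-mf(z)\\
&\ge p(u)-\beta f(z)+(\beta-m)\bigl(f(z)-f(z')\bigr).
\end{align*}
The last term vanishes if $z'=z$. If $z'>z$, then $g(z)<0$. As $[z,z+m)$ lies in one
piece, this implies
\[
(1-e^{-m})f(z)\le\int_z^{z+L}f<(L-1)f(z).
\]
Hence $m<-\ln(2-L)<0.32<\beta$, and the last term is
nonnegative.\hfill$\blacksquare$

\medskip
Sum Claim~\ref{c:balance} over all consumers. By Claim~\ref{c:charge},
Observation~\ref{ob:grid} and \eqref{eq:greedy},
\[
\opt\le(1+\epsilon)\Bigl(\frac{L^2}2\E R+\beta\sum_ud(u)\Bigr)
\le(1+\epsilon)^2\Bigl(\frac{L^2}2+2\beta\Bigr)\alg
=(1+\epsilon)^2\Bigl(\frac72-\sqrt3\Bigr)\alg.\qedhere
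\]
\end{proof}

\section{Approximation of well separated prices}\label{sec:sep}

The revenue in Claim~\ref{c:yes} is earned at prices that are far apart. We now
show that $1+\ln2$ is the right constant for such revenue. For $\lambda\ge2$, choose
a pricing sequence and a set of its rounds whose prices are positive and differ
pairwise by a factor of at least $\lambda$. Let $\opt_\lambda$ be the maximum, over
all such choices, of the revenue earned in the chosen rounds.

\begin{theorem}\label{th:sep}
Fix $\lambda\ge2$.
\begin{itemize}
\item[(i)] Algorithm 1 satisfies
$\opt_\lambda\le(1+\epsilon)^2(1+\ln2+8/\lambda)\,\alg$.
\item[(ii)] For every constant $\rho$ with $1\le\rho<1+\ln2$, it is NP-hard to find
a sequence with total revenue at least $\opt_\lambda/\rho$.
\end{itemize}
\end{theorem}

\begin{proof}
In the proof of Theorem~\ref{th:hard} we have $D_j/D_{j+1}\ge N/2$. Requiring also
$N\ge2\lambda$ there proves (ii).

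For (i), let $q_1>\dots>q_\tau$ be the chosen prices of a sequence attaining
$\opt_\lambda$. Let $Q_t$ be the set of consumers present when $q_t$ is posted, and
put $Q_{\tau+1}=\emptyset$. If $u$ buys at $q_t$, put $p(u)=q_t$ and $\kappa_u=t$.
For all other consumers put $p(u)=0$ and $\kappa_u=\infty$.

Take independent $\xi_1,\dots,\xi_\tau$ with density $1/(\xi\ln2)$ on $[1/2,1]$. In
round $t$, post $\xi_tq_t$ rounded down to $\Gamma$. Let $R$ be the revenue, and let
$\sigma_u$ be the round in which $u$ buys. As before, credit $u$ with the unrounded
price of round $\min\{\sigma_u,\kappa_u\}$, or with 0 if both are infinite.

If $\kappa_v=t$, put $h(v)=w_v(\{u\in Q_t:\sigma_u<t\})$. Consumer $v$ can decline in
round $t$ only if $q_t-h(v)<\xi_tq_t\le q_t$. Given the earlier rounds, her expected
credit on this event is at most $h(v)/\ln2$.

A consumer $u$ with $\sigma_u=s$ contributes to $\sum_vh(v)$ only if
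$u\in Q_{s+1}$. In that case she declined $q_s$ in the original sequence, so she
contributes at most $w_u(Q_{s+1})\le\min\{d(u),q_s\}$. Charge such a consumer
$\min\{d(u),q_s\}/\ln2$, and charge the others nothing. With $X_u$ denoting the
expected credit minus the expected charge, we obtain
$(1+\epsilon)\E R\ge\sum_uX_u$.

Fix $u$ and write $d'=(1+\epsilon)d(u)$. We claim that
\begin{equation}\label{eq:sep}
X_u\ln2\ge p(u)-\Bigl(\frac12+\frac4\lambda\Bigr)d'.
\end{equation}
Let $s$ be the first index with $q_s/2\le d'$. If there is none, then
$X_u=p(u)=0$. Otherwise $\sigma_u\ge s$ and $\kappa_u\ge s$.

If $u\notin Q_{s+1}$, she is never charged and $p(u)\in\{0,q_s\}$. Since
$\E\xi_s=1/(2\ln2)$, we get $X_u\ln2\ge p(u)/2\ge p(u)-d'/2$.

If $u\in Q_{s+1}$, then $p(u)\le q_{s+1}\le2d'/\lambda$. Put
$\delta=\min\{1,d'/q_s\}\in[1/2,1]$. When $\sigma_u=s$, we have $\xi_s\le\delta$, the
credit is $\xi_sq_s$, and the charge is at most $\delta q_s/\ln2$. When
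$\sigma_u>s$, the charge is at most $q_{s+1}/\ln2$. As $\delta-\xi\ln2>0$ for
$\xi\le\delta$,
\[
X_u\ln2\ge-q_s\int_{1/2}^\delta\frac{\delta-\xi\ln2}{\xi\ln2}\,d\xi-q_{s+1}
=-q_s\Bigl(\delta\log_2\delta+\frac12\Bigr)-q_{s+1}.
\]
The inequality $\delta\log_2\delta+1/2\le\delta/2$ holds at both ends of $[1/2,1]$,
and hence throughout by convexity. So $X_u\ln2\ge-d'/2-2d'/\lambda$, which gives
\eqref{eq:sep}.

Summing \eqref{eq:sep} and applying Observation~\ref{ob:grid} and
\eqref{eq:greedy} proves (i).
\end{proof}

\section{Conclusion}\label{sec:end}

The ratio 2 for PNC can be beaten, and no approximation scheme exists unless
P${}={}$NP. The exact threshold remains open between $1+\ln2$ and $7/2-\sqrt3$.
Theorem~\ref{th:sep} shows that reductions whose revenue comes from arbitrarily
well separated prices cannot raise the lower bound. The exponent in the running
time of Algorithm 1 is large, so a practical algorithm with a comparable guarantee
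would also be of interest.

\appendix
\section*{Appendix: Proof of Theorem \ref{th:tree}}

\paragraph{Construction.}
Given a Vertex Cover instance $I$, build its switch with $T=7\ell^4$. Attach $T$
\emph{partners} to $h$, and give each of them $T$ leaves. Attach $T$ \emph{hubs} to
$a$. Give each hub $T$ paths of four new nodes, each path joined to the hub at one
end. The network is a tree of polynomial size. Nodes outside the switch have degree
at most $T+1$, so Lemma~\ref{lem:switch} applies.

\paragraph{Yes-instances.}
Post the sequence of Lemma~\ref{lem:switch}(i), then $T+1$, then 2. At the price
$T+1$ the partners buy, while the hubs have value $T$ and do not. At the price 2,
the three non-leaf nodes of each of the $T^2$ paths buy. The revenue is at least
$7T^2$.

\paragraph{No-instances.}
Fix a sequence, and consider the first round with price at most $T+1$. By
Lemma~\ref{lem:switch}(ii), if $h$ is present at its start, then so is $a$. So the
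common value of the hubs is at least that of the partners, and both are at least
$T$. Hence the hubs buy no later than the partners, and both sets have bought by
the end of the first round with price at most $T$. Let $t$ be the first round with
price at most 2. We bound the payments outside the switch in two cases.
\begin{itemize}
\item The hubs buy before round $t$. They pay at most $T(T+1)$. A partner and its
leaves together pay at most $T+1$, since the leaves can buy only at price 1 and
only together with the partner. Each path is isolated at the start of round $t$
and pays 4: either its two middle nodes buy at price 2, or all four nodes buy at
price 1. The total is at most $6T^2+2T$.
\item The hubs buy in round $t$, and then so do the partners. If the price is 1,
the total is $5T^2+2T$. If it is 2, the total is $6T^2+4T$, because every outside
node that remains afterwards has value 0.
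\end{itemize}
The switch pays $O(\ell^3T)=o(T^2)$, so $\opt\le(6+o(1))T^2$. Any constant
approximation ratio below $7/6$ would therefore decide Vertex Cover on all
sufficiently large instances.\qed

\end{document}
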